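# Online Submodular Minimization for Cuts, Paths and Mean-Risk Costs: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for combinatorial structures with submodular costs compete with the best fixed structure only up to an approximation factor. We determine the best exponent of this factor in three full-information settings with nondecreasing costs. One polynomial-time strategy attains the factor $O(\sqrt{n\log n})$ for two-terminal cuts and $O(n^{2/3})$ for paths in simple graphs with $n$ nodes. Earlier online factors were linear in $n$, and ours match known value-oracle lower bounds up to logarithms. For mean-risk costs, the strategy attains $O(m^{1/4})$ on every structure with $m$ elements that admits efficient exact linear minimization. We prove that, unless NP = RP, the exponent $1/4$ cannot be lowered for this class of structures, even if each single round can be solved exactly.

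## 1. Introduction

A learner who must commit to a cut or a route before seeing its price can compete with the best fixed choice, provided that prices add up over edges (Kalai & Vempala, 2005). Jegelka & Bilmes (2011) extended such guarantees to prices with discounts, at the expense of an approximation factor. We ask how far their factors can be lowered.

Let $E$ be a set of $m$ elements and $\mathcal S\subseteq 2^E$ a nonempty family of structures. In round $t$, the learner faces the problem

$$\min f_t(S)\quad\text{subject to } S\in\mathcal S \tag{1}$$

without knowing $f_t$. Every cost is nondecreasing, vanishes on $\emptyset$, and is *submodular*: $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. We study three cases.

**Cuts.** Here $E$ is the edge set of a graph with $n$ nodes, and a structure must separate a terminal $s$ from a terminal $s'$. Submodular cut costs occur in image segmentation and in attack graphs. Jegelka & Bilmes obtain a factor of order $n$.

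**Paths.** A structure is a path from $s$ to $s'$, and edges may share a provider or a source of failure. Replacing $f(S)$ by $\sum_{e\in S}f(e)$ in their Follow-the-leader algorithm gives the factor $n-1$.

**Mean-risk costs.** The cost is $f(S)=\mu(S)+\sqrt{w(S)}$, where $\mu$ and $w$ are nonnegative linear functions that represent means and variances. Given exact linear minimization over $\mathcal S$, Problem (1) has an approximation scheme (Nikolova, 2010). Online, the same replacement as for paths gives only $\sqrt m$.

### 1.1. Online setting and regret

The costs $f_1,\dots,f_T$ are fixed in advance, and the learner knows a bound $M\ge \max_t f_t(E)$. After playing $S_t\in\mathcal S$, it receives $f_t$. General submodular costs come as value oracles, and mean-risk costs come with their coefficients. The $\alpha$-regret is

$$R_\alpha(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\alpha\min_{S\in\mathcal S}\sum_{t=1}^T f_t(S)\Big).$$

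Let $N\ge m$ be the size of the instance. An *efficient learner with factor $\alpha$* runs in time $\mathrm{poly}(N,T)$ and guarantees $\mathbb E[R_\alpha(T)]\le \mathrm{poly}(N)\,M\,T^{-c}$ for a constant $c>0$.

### 1.2. Contributions and Roadmap

Section 2.1 gives a general strategy, and Section 2.2 applies it to the three problems. In each case the expected $\alpha$-regret is at most $\mathrm{poly}(N)M/T$.

Section 3.1 proves our main lower bound. We construct structures on which every mean-risk cost can be minimized exactly in polynomial time, but for which an efficient learner with factor $m^{1/4-\varepsilon}$ would imply NP = RP. Section 3.2 transfers the known offline lower bounds for cuts and paths to the online setting.

*Table 1. Factors of efficient learners. The earlier factors follow from Theorem 2 of Jegelka & Bilmes (2011).*

| | earlier | §2 | lower bound (§3) |
|---|---|---|---|
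| cuts | $O(n)$ | $O(\sqrt{n\log n})$ | $\Omega(\sqrt{n/\log n})$, value oracle |
| paths, simple graphs | $O(n)$ | $O(n^{2/3})$ | $\Omega((n/\log n)^{2/3})$, value oracle |
| mean-risk, given linear minimization | $O(\sqrt m)$ | $O(m^{1/4})$ | $m^{1/4-\varepsilon}$ for some structures, unless NP = RP |

### 1.3. Related work

Hazan & Kale (2009) treat online submodular minimization without constraints. Kakade et al. (2009) convert offline approximations into online ones when costs are linear. Besides the bounds above, Jegelka & Bilmes (2011) state a generic factor of order $\sqrt m\log m$, which exceeds $n$ on dense graphs.

For offline submodular cuts, Jegelka & Bilmes (2014) give the factors $O(n)$ and $O(\sqrt m\log m)$, and the lower bound $\Omega(\sqrt{n/\log n})$. For label costs, the factor $O(n^{2/3})$ is known; see Zhang (2020) and the references there. Goel et al. (2009) show that $2/3$ is the right offline exponent for paths. The last two lines of work first buy a cheap set of edges and then solve an easier residual problem, and we borrow this idea. Their choice of what to buy, however, requires knowing the cost.

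For sums of square roots of linear functions, Iyer et al. (2013) bound the error of the linear approximation by $\sqrt{|S|}$. Iyer & Bilmes (2019) obtain near-optimal solutions when the number of terms is small. Bampis et al. (2019) give min-max problems that are easy in each round but hard online.

### 1.4. Preliminaries and notation

We write $\chi_A$ for the indicator vector of $A$, and $a(A)=a\cdot\chi_A$ for a vector $a$. The Lovász extension of $f$ at $x\in[0,1]^E$ is

$$\tilde f(x)=\int_0^1 f(\{e:x_e\ge\theta\})\,d\theta .$$

The greedy algorithm finds a vector $y\ge0$ that vanishes wherever $x$ does, with $y\cdot x=\tilde f(x)$ and $y(A)\le f(A)$ for all $A$ (Lovász, 1983). We call it the *greedy vector* at $x$.

Graphs are directed. An undirected graph is handled by orienting each edge both ways and charging a set of arcs the cost of its underlying edges. The edges leaving and entering a node $v$ form the sets $E_v^+$ and $E_v^-$, and $\delta(U)$ is the set of edges leaving $U$. A *cut* is an edge set that meets every path from $s$ to $s'$. Linear minimization always refers to nonnegative weights. In Section 2 we ignore the numerical precision of roots and random samples.

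## 2. Strategies

Jegelka & Bilmes (2011) offer two routes: (i) relax the constraints and take subgradient steps, or (ii) approximate the cost and follow the perturbed leader. We run both, at different speeds. A fractional vector $x$ determines an approximation of the cost, and Follow-the-leader uses this approximation for a whole phase.

When a phase has become expensive, we compute an inequality that separates $x$ from all structures that were cheap in that phase, and we move $x$. This is an online form of the round-or-cut method (Carr et al., 2000).

### 2.1. Relaxations that steer an approximation

Fix a threshold $\tau\in(0,1]$. For $x\in[0,1]^E$, let $H=\{e:x_e\ge\tau\}$, and let $x_H$ be $x$ with the entries outside $H$ set to zero. The integral defining $\tilde f$ gives

$$f(H)\le \tilde f(x_H)/\tau. \tag{2}$$

The learner chooses from a family $\mathcal Z\subseteq 2^{\hat E}$ with $|\hat E|\le2m$, and each $Z\in\mathcal Z$ specifies a structure $S(Z)\in\mathcal S$. An *approximation* assigns to every $x$ and every cost $f$ a nondecreasing function $\hat f:2^{\hat E}\to\mathbb R_+$. For a list of costs, let $F$ be their sum and $\hat F$ the sum of their approximations at one fixed $x$. We require three conditions, with parameters $\hat M$ and $\kappa$.

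**C1** For all $Z\in\mathcal Z$, we have $f(S(Z))\le\hat f(Z)\le\hat M$.

**C2** For every $r\ge0$, the function $\hat F(Z)+r(Z)$ can be minimized over $\mathcal Z$ in polynomial time.

**C3** If $\tilde F(x_H)<\lambda$ and $\min_{\mathcal Z}\hat F\ge\kappa\lambda$, then one can find in polynomial time a vector $a\ge0$ with $a\cdot x\le\frac12$, such that $a(S)\ge1$ for every $S\in\mathcal S$ with $F(S)\le\lambda$.

These conditions allow $\hat f$ to greatly overestimate the best structure, as long as (C3) then supplies a direction in which to move $x$.

---

**Algorithm 1** Follow the steered perturbed leader

Set $W=4m^2\hat M$, $\lambda=W/\kappa$ and $\Gamma=\max\{\tau^{-2},4m\}$. Start with $x=0$ and $F=\hat F=0$. In each round $t$:

1. Draw $r\in\mathbb R_+^{\hat E}$ with independent exponential entries of mean $2m\hat M$.
2. Find $Z_t=\operatorname{argmin}_{Z\in\mathcal Z}\hat F(Z)+r(Z)$, and play $S_t=S(Z_t)$.
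3. Obtain $f_t$. Add $f_t$ to $F$ and $\hat f_t$ to $\hat F$.
4. If $\min_{\mathcal Z}\hat F\ge W$, end the phase:
   - If $\tilde F(x_H)\ge\lambda$, set $g=y/(y\cdot x)$, where $y$ is the greedy vector of $F$ at $x_H$.
   - Otherwise take $a$ from (C3), and set $g_e=-2\min\{a_e,1\}$.
   - Replace $x$ by the projection of $x-g/\Gamma$ onto $[0,1]^E$, and reset $F=\hat F=0$.

---

**Theorem 1.** *Under (C1)–(C3), Algorithm 1 satisfies, for every $S\in\mathcal S$,*

$$\sum_{t=1}^T\mathbb E[f_t(S_t)]\le36\kappa\sum_{t=1}^T f_t(S)+9W(m\Gamma+1).$$

The phases and the vectors $x$ depend only on the costs, and not on the noise. Each phase can therefore be analyzed separately. All lemmas are proved in the supplement.

**Lemma 1.** *The expected cost of any phase, finished or not, is at most $9W$.*

*Proof (Thm. 1).* We first show that at the end of each phase,

$$\|g\|^2\le\Gamma\qquad\text{and}\qquad g\cdot(x-\chi_S)\ge1-2F(S)/\lambda. \tag{3}$$

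In the first case of Step 4, $g$ is nonnegative and supported on $H$, and $g\cdot x=1$. Hence $\|g\|\le\|g\|_1\le1/\tau$. Since $y\cdot x=\tilde F(x_H)\ge\lambda$, we also have $g(S)\le F(S)/\lambda$, and (3) follows.

In the second case, $\|g\|^2\le4m$. The truncated vector $a'=\min\{a,1\}$ retains both properties in (C3), so $g\cdot(x-\chi_S)\ge2a'(S)-1$. This is at least $1$ if $F(S)\le\lambda$. Otherwise it is at least $-1>1-2F(S)/\lambda$.

We now use the potential of Zinkevich (2003). Projection does not increase the distance to $\chi_S$, so by (3) the new vector $x'$ satisfies

$$\|x'-\chi_S\|^2\le\|x-\chi_S\|^2-\frac1\Gamma\Big(1-\frac{4F(S)}\lambda\Big).$$

Initially the squared distance is at most $m$. The number $J$ of finished phases thus obeys $J\le m\Gamma+(4/\lambda)\sum_tf_t(S)$. By Lemma 1, the expected total cost is at most $9W(J+1)$. Substituting $W/\lambda=\kappa$ completes the proof. $\square$

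### 2.2. Approximations fitting Algorithm 1

A *square-root cost* is a function $f(S)=\sum_j\sqrt{w_j(S)}$ with explicitly given vectors $w_j\ge0$. Mean-risk costs are a special case, because a linear function is a sum of $m$ such roots.

**Theorem 2.** *Algorithm 1 runs in polynomial time and achieves $\mathbb E[R_\alpha(T)]\le\mathrm{poly}(N)M/T$ with*

*(a) $\alpha=144\sqrt{n\ln n}$ for cuts with nondecreasing submodular costs;*

*(b) $\alpha=108\,n^{2/3}$ for paths in simple graphs with nondecreasing submodular costs;*

*(c) $\alpha=108\,m^{1/4}$ for square-root costs, if linear costs can be minimized exactly over $\mathcal S$ in polynomial time.*

*Proof.* We verify (C1)–(C3) with $\kappa=\alpha/36$ and $\hat M=3m^2M$.

**Minimum cut.** Let $\tau=1/(2\sqrt{n\ln n})$ and $\kappa=4\sqrt{n\ln n}$. The set $\hat E$ consists of two copies of $E$. The family $\mathcal Z$ contains the pairs $Z=(S^+,S^-)$ for which $S(Z)=S^+\cup S^-$ is a cut. We pay for $H$ once, and charge every other chosen edge to its tail or its head:

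$$\hat f(Z)=f(H)+\sum_v f\big((S^+\cap E_v^+)\setminus H\big)+\sum_v f\big((S^-\cap E_v^-)\setminus H\big).$$

Condition (C1) holds by subadditivity, and because at most $2m+1$ terms are nonzero.

We use the max-flow min-cut theorem for polymatroidal networks (Lawler & Martel, 1982; see also Chekuri et al., 2012). Let $c_v^\pm$ be normalized nondecreasing submodular functions on $E_v^\pm$. The theorem states that

$$\min_{Z\in\mathcal Z}\ \sum_v \big(c_v^+(S^+\cap E_v^+)+c_v^-(S^-\cap E_v^-)\big)$$

equals the largest value of a flow $y$ from $s$ to $s'$ with $y(A)\le c_v^\pm(A)$ for all $v$ and all $A\subseteq E_v^\pm$. Both optima can be found in polynomial time. Taking $c_v^\pm(A)=F(A\setminus H)+r^\pm(A)$, where $r^\pm$ is the noise on the respective copy of $E$, gives (C2).

For (C3), we need a property of large flows. Call a node set $U$ with $s\in U$ and $s'\notin U$ *$\lambda$-light* for a flow $y$ if $y(\delta(U)\cap E_v^+)\le\lambda$ and $y(\delta(U)\cap E_v^-)\le\lambda$ for all $v$.

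**Lemma 2.** *Given a flow $y$ of value $\Phi>0$ and a number $\lambda>0$, one can find in polynomial time a vector $a\ge0$, supported on the support of $y$, such that*

$$\|a\|_1\le\frac{2\lambda\, n\ln n}{\Phi}\qquad\text{and}\qquad a(\delta(U))\ge1\ \text{ for every $\lambda$-light }U.$$

Assume the premises of (C3). By (2), $F(H)<\lambda/\tau$. The capacities $F(A\setminus H)$ therefore admit a flow $y$ of value

$$\Phi\ge(\kappa-1/\tau)\lambda=2\lambda\sqrt{n\ln n}.$$

This flow vanishes on $H$. Hence the vector from Lemma 2 satisfies $a\cdot x\le\tau\|a\|_1\le\frac12$.

Let $S$ be a cut with $F(S)\le\lambda$, and let $U$ be the set of nodes reachable from $s$ without using $S$. Then $\delta(U)\subseteq S$, and the capacity constraints show that $U$ is $\lambda$-light. Thus $a(S)\ge1$.

**Shortest path.** Let $\tau=n^{-2/3}$, $\kappa=3n^{2/3}$, $\mathcal Z=\mathcal S$, and

$$\hat f(S)=f(H)+\sum_{e\in S\setminus H}f(e).$$

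Subadditivity gives (C1), and (C2) is a shortest path computation.

For (C3), keep only the edges with $F(e)\le\lambda$. This subgraph contains every path with $F(S)\le\lambda$. If it does not connect $s$ to $s'$, take $a=0$. Otherwise, give length $0$ to the edges in $H$ and length $1$ to the others. By (2), every path from $s$ to $s'$ has $\sum_{e\in S\setminus H}F(e)\ge2n^{2/3}\lambda$. The distance $L$ from $s$ to $s'$ in the subgraph is therefore at least $2n^{2/3}$.

We count layers as Even & Tarjan (1975) do. Let $V_i$ be the set of nodes at distance $i$ from $s$, and let $E_i$ be the set of kept edges from $V_i$ to $V_{i+1}$. For $0\le i<L$, the set $E_i$ avoids $H$ and meets every path from $s$ to $s'$ in the subgraph. Some such $i$ has $|V_i|+|V_{i+1}|\le2n/L$. As the graph is simple, $|E_i|\le(n/L)^2\le n^{2/3}/4$. So $a=\chi_{E_i}$ satisfies (C3).

**Square-root costs.** Let $K=m^{1/4}$, $\tau=K^{-2}$, $\kappa=3K$ and $\mathcal Z=\mathcal S$. For each term of $f$, put $\theta_j=\sqrt{w_j\cdot x_H}$. We use a tangent on $H$ and single-element costs elsewhere:

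$$\hat f(S)=\sum_j\Big(\frac{\theta_j}2+\frac{w_j(S\cap H)}{2\theta_j}\Big)+\sum_{e\in S\setminus H}f(e).$$

If $\theta_j=0$, then $w_j$ vanishes on $H$, and we omit term $j$ from the first sum.

On $H$ we have $x_e\le K^2x_e^2$. Writing $x_H$ as the integral of the indicators of its level sets and applying the triangle inequality yields

$$\sum_j\theta_j\le K\sum_j\Big(\sum_{e\in H}w_j(e)x_e^2\Big)^{1/2}\le K\tilde f(x_H). \tag{4}$$

Subadditivity and $\sqrt u\le\theta/2+u/(2\theta)$ give $f\le\hat f$. For $e\in H$ we have $\theta_j\ge\sqrt{\tau w_j(e)}$, so every linear coefficient of $\hat f$ is at most $KM$. With (4), this gives $\hat f\le(m+1)KM\le\hat M$, and (C1) holds. Condition (C2) is a linear minimization.

For (C3), let $j$ range over all terms of $F$. Define $u_e=\sum_jw_j(e)/(2\theta_j)$ for $e\in H$, and $u_e=\lambda/(2K)$ otherwise. By (4),

$$u\cdot x\le\frac12\sum_j\theta_j+\frac{m\tau\lambda}{2K}\le K\lambda .$$

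If $F(S)\le\lambda$, then the Cauchy–Schwarz inequality, applied to each term, gives

$$\sum_{e\in S\setminus H}F(e)\le\lambda\sqrt{|S\setminus H|}\le\frac{K\lambda}2+\frac{\lambda|S\setminus H|}{2K}.$$

Hence $3K\lambda\le\hat F(S)\le K\lambda+u(S)$, and $a=u/(2K\lambda)$ satisfies (C3). $\square$

## 3. Lower bounds

### 3.1. Mean-risk costs

For fixed labels with changing prices, Jegelka & Bilmes (2011) carry the factor of any single-round algorithm over to the online problem. The next theorem shows that mean-risk costs admit no such result unless NP = RP.

**Theorem 3.** *For every $\varepsilon>0$, there is a class of succinctly described families $\mathcal S\subseteq2^E$ with the following properties.*

*(a) Every mean-risk cost with rational coefficients, and in particular every such linear cost, can be minimized exactly over $\mathcal S$ in polynomial time.*

*(b) An efficient learner with factor $m^{1/4-\varepsilon}$ for this class implies NP = RP. This holds even if every cost has the form $\sqrt{|S\cap B|}$.*

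We hide satisfying assignments in structures that consist of a few complete groups of elements. Square roots favor these structures. Under a linear cost, by contrast, only a short and computable list of them can beat the best scattered structure.

Dobzinski & Vondrák (2012) also hide assignments by means of list decoding. We use the code of Parvaresh & Vardy (2005), in the parameter range of Guruswami et al. (2009).

**Lemma 3.** *Fix an integer $\sigma\ge1$. For $\nu\ge2$, let $h=\nu^\sigma$, and let $q$ be the least power of two with $q\ge4\sigma\nu h$. There are polynomial-time computable sets $C(z)\subseteq\mathbb F_q^{\sigma+1}$ of size $q$, for $z\in\{0,1\}^\nu$, with the following property. Given $Y\subseteq\mathbb F_q^{\sigma+1}$ with $|Y|<qh^\sigma/4$, one can list in time $\mathrm{poly}(\nu)$ all $z$ with $|C(z)\cap Y|\ge q/2$.*

*Proof (Thm. 3).* Let $\varphi$ be a Boolean formula with $\nu$ variables. By adding unused variables, we may assume that $\nu$ is large. Put

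$$\rho=\lfloor h^\sigma/4\rfloor,\qquad k=q\rho/2,\qquad b=q^{\sigma+1}.$$

The ground set consists of $b$ disjoint groups of $\rho$ elements, one group for each point of $\mathbb F_q^{\sigma+1}$. Let $\mathcal P$ contain all sets of $k$ elements from $k$ different groups. Let $D(z)$ be the union of the groups indexed by $C(z)$. The family described by $\varphi$ is

$$\mathcal S=\mathcal P\cup\{D(z):z\text{ satisfies }\varphi\}.$$

We have $\rho=\Theta(\nu^{\sigma^2})$ and $m=b\rho=\Theta(\nu^{\sigma^2+(\sigma+1)^2})$. For a sufficiently large constant $\sigma$, it follows that $m^{1/4-\varepsilon}\le\sqrt\rho/4$ for all large $\nu$.

*Linear costs.* Let $c\ge0$. The best member of $\mathcal P$ is found greedily. Let $Y$ index the $k$ groups of least total cost, and let $\theta$ be the largest of these $k$ totals. Taking the cheapest element of each of these groups gives a member of $\mathcal P$ of cost at most $k\theta/\rho=q\theta/2$.

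If $|C(z)\cap Y|<q/2$, then $D(z)$ contains more than $q/2$ groups of cost at least $\theta$, so it is no cheaper than this member. Since $k<qh^\sigma/4$, Lemma 3 lists all other $z$, and we keep those that satisfy $\varphi$. Together with the greedy solution, we obtain a polynomial list of candidates that contains a minimizer. The list depends only on how the elements and the groups are ordered by cost, with ties broken by index.

*Mean-risk costs.* Let $S^*$ minimize $f=\mu+\sqrt w$. If $w(S^*)>0$, put $\gamma=1/(2\sqrt{w(S^*)})$. Then $f\le\mu+\gamma w+1/(4\gamma)$, with equality at $S^*$. So every minimizer of $\mu+\gamma w$ minimizes $f$. If $w(S^*)=0$, the same conclusion holds for all sufficiently large $\gamma$.

As $\gamma$ ranges over $(0,\infty)$, the orders of the elements and of the groups change at only $O(m^2)$ computable values. We collect the candidates for all these orders and return one with least $f$. This proves (a).

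*Hardness.* Let $f_t(S)=\sqrt{|S\cap B_t|}$, where the $B_t$ are independent uniformly random groups. Every member of $\mathcal P$ has expected cost $k/b$ per round, and every $D(z)$ has expected cost $q\sqrt\rho/b$.

Run an efficient learner with factor $\alpha\le\sqrt\rho/4$. Choose a polynomial $T$ for which its regret bound is at most $k/(4b)$. If $\varphi$ is satisfiable, the learner's expected average cost is at most

$$\alpha\frac{q\sqrt\rho}b+\frac k{4b}\le\frac{3k}{4b}.$$

Since $S_t$ is independent of $B_t$, we also have $\mathbb E[f_t(S_t)]\ge(k/b)\Pr(S_t\in\mathcal P)$. Thus some round has $\Pr(S_t\notin\mathcal P)\ge1/4$. If $\varphi$ is unsatisfiable, every play lies in $\mathcal P$. Accepting exactly when some play lies outside $\mathcal P$ therefore decides satisfiability with one-sided error. $\square$

### 3.2. Cuts and paths

The following bound uses the hidden-set functions of Svitkina & Fleischer (2008), with the graphs of Jegelka & Bilmes (2014) for cuts and of Goel et al. (2009) for paths. We include the argument to confirm that it covers online learners.

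**Proposition 1.** *There is a constant $c>0$ such that the following holds. Suppose a randomized learner makes at most $Q$ value queries in $T$ rounds, and let $\ell=\lceil\log_2(2(Q+T))\rceil$. Let $1\le\alpha\le c(n/\ell)^{1/2}$ for cuts, or $1\le\alpha\le c(n/\ell)^{2/3}$ for paths. Then $\mathbb E[R_\alpha(T)]\ge M/4$ on some instance with a simple $n$-node graph.*

Taking $T$ to be a large polynomial gives the first two lower bounds in Table 1.

*Proof.* Let $h=\lceil4\alpha\rceil$ and $k=\ell h$. We define a graph, an edge set $E_0$ and a random structure $D$.

For cuts, join the terminals by $k$ internally disjoint paths of $6h$ edges each. Let $E_0=E$, and let $D$ contain an independent uniform edge from each path.

For paths, place $2k$ layers of $\lceil\sqrt{6h}\,\rceil$ nodes between the terminals, and join consecutive layers completely. Let $E_0$ contain the edges from layer $2i-1$ to layer $2i$, for $1\le i\le k$. Let $D$ be the path through an independent uniform node of each layer.

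The graphs have $O(\ell h^2)$ and $O(\ell h^{3/2})$ nodes. For small $c$ this is at most $n$, and we pad with isolated nodes. In both graphs, every structure has at least $k$ edges in $E_0$, and $\Pr(A\subseteq D)\le(6h)^{-|A|}$ for all $A\subseteq E_0$.

Writing $S_0=S\cap E_0$, define the matroid rank functions

$$f^0(S)=\min\{|S_0|,k\},\qquad f^D(S)=\min\big\{|S_0\setminus D|+\min\{|S_0\cap D|,\ell\},\,k\big\}.$$

Fix $S$, and choose $A\subseteq S_0$ of size $f^0(S)$. If $|A\cap D|\le\ell$, then $f^0(S)\ge f^D(S)\ge f^D(A)=f^0(S)$. Hence

$$\Pr\big(f^D(S)\ne f^0(S)\big)\le\binom k\ell(6h)^{-\ell}\le(e/6)^\ell\le2^{-\ell}.$$

Set $M=k$, fix the learner's random bits, and run it with $f^0$ in every round. With probability at least $1/2$ over $D$, the two functions agree on all its queries and plays. In that event, the run with $f^D$ is identical and costs $k$ per round. Since $f^D(D)\le\ell$, the expected $\alpha$-regret is at least $k/2-\alpha\ell\ge k/4$. Some fixed $D$ attains this bound. $\square$

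## 4. Discussion and Open Questions

Letting a relaxation steer the approximation of the cost lowers three online factors by a polynomial amount. The resulting exponents are optimal in the models stated in Table 1.

Several gaps remain. The bounds differ by a factor $\log n$ for cuts and $(\log n)^{2/3}$ for paths. The additive term in Theorem 1 is independent of $T$, but it is a large polynomial that we have not optimized. Finally, the structures in Theorem 3 are built for the reduction. The theorem limits every learner that covers all structures with efficient linear minimization, but it leaves open the best mean-risk factor for spanning trees or matchings.

---

# Supplementary material

## 1. Proof of Lemma 1

We follow the multiplicative analysis of Kalai & Vempala (2005). The shift of the noise that handles nonlinear costs is of the kind used by Neel et al. (2019).

Number the rounds of the phase $1,\dots,j$. For computing expectations, we may use the same $r$ in all rounds. For $1\le t\le j+1$, let $Z_t(r)$ minimize $r+\sum_{i<t}\hat f_i$ over $\mathcal Z$. Almost surely, $r$ is positive and these minimizers are unique.

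Suppose that $Z_t(r)=Z$. Since the $\hat f_i$ are nondecreasing and $r>0$, no proper subset of $Z$ lies in $\mathcal Z$. Put $r'=r+\hat M\chi_{\hat E\setminus Z}$. Passing from $r$ to $r'$ and adding $\hat f_t$ raises the objective of $Z$ by at most $\hat M$. It raises that of every other member of $\mathcal Z$ by at least $\hat M$. Hence $Z_{t+1}(r')=Z$.

The translation has $\ell_1$-norm at most $2m\hat M$, so it lowers the density of the noise by a factor of at most $e$. Therefore $\Pr(Z_t=Z)\le e\Pr(Z_{t+1}=Z)$ for every $Z$, and

$$\mathbb E[\hat f_t(Z_t)]\le e\,\mathbb E[\hat f_t(Z_{t+1})].$$

Induction on $j$, using the optimality of each $Z_t$, gives

$$r(Z_1)+\sum_{t=1}^j\hat f_t(Z_{t+1})\le\min_{Z\in\mathcal Z}\Big(r(Z)+\sum_{t=1}^j\hat f_t(Z)\Big).$$

The phase did not end before round $j$, so $\min_{\mathcal Z}\sum_{t\le j}\hat f_t\le W+\hat M\le2W$. Moreover, $\mathbb E[r(\hat E)]\le4m^2\hat M=W$. By (C1), the expected cost of the phase is at most $3eW<9W$. $\square$

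## 2. Proof of Lemma 2

We relax the light sets to locally consistent distributions, in the manner of Sherali & Adams (1990). We show that every point of the relaxation cuts some flow edge with substantial probability, and then apply duality.

**The relaxation.** Associate a bit $X_v$ with each node $v$. A point of the polytope $\mathcal Q$ specifies a joint distribution of the bits for every set of at most three nodes, with consistent marginals. We write $[u\bar v z]$ for the probability that $X_u=1$, $X_v=0$ and $X_z=1$, and similarly for other patterns. Nodes may repeat.

We require $[s]=1$ and $[s']=0$, and for all nodes $v,z$,

$$\sum_{e=(v,w)\in E_v^+}y_e\,[v\bar w\bar z]\le\lambda[v\bar z],\qquad \sum_{e=(u,v)\in E_v^-}y_e\,[u\bar vz]\le\lambda[\bar vz]. \tag{5}$$

This linear system has polynomial size. For a $\lambda$-light set $U$, the deterministic assignment $X=\chi_U$ satisfies it: each inequality in (5) either reads $0\le0$ or is one of the lightness conditions. If $\mathcal Q$ is empty, no light set exists, and $a=0$ proves the lemma.

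Now fix a point of $\mathcal Q$. For $e=(u,v)$, let $\xi_e=[u\bar v]$. Define $d(u,v)=[u\bar v]+[\bar uv]$, and write $d_e=d(u,v)$. Since every triple has a joint distribution, $d$ satisfies the triangle inequality.

**Claim.** $\displaystyle\sum_{e:\,\xi_e>0}y_e\,\frac{\xi_e}{d_e}\le2\lambda\, n\ln n$.

We let the two ends of each edge share a nearby reference node $z$, at every distance scale. Logarithms of volumes then telescope across the scales, as in Fakcharoenphol et al. (2003). For $\beta\ge0$, put

$$\Lambda_v(\beta)=\sum_z\exp(-\beta d(v,z)),\qquad\pi_v(z)=\frac{\exp(-\beta d(v,z))}{\Lambda_v(\beta)}.$$

For an edge $e=(u,v)$, the triangle inequality gives $\pi_u(z)\ge\exp(-2\beta d_e)\,\pi_v(z)$. Hence

$$\sum_z\min\{\pi_u(z),\pi_v(z)\}\ge\exp(-2\beta d_e).$$

For every $z$ we have $\xi_e=[u\bar v\bar z]+[u\bar vz]$, and so

$$\xi_e\exp(-2\beta d_e)\le\sum_z\pi_u(z)[u\bar v\bar z]+\sum_z\pi_v(z)[u\bar vz].$$

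Multiply by $y_e$ and sum over the edges. Group the first terms by their tail and the second terms by their head. Then (5) yields

$$\sum_ey_e\xi_e\exp(-2\beta d_e)\le\lambda\sum_v\sum_z\pi_v(z)\,d(v,z)=-\lambda\sum_v\frac{\mathrm d}{\mathrm d\beta}\ln\Lambda_v(\beta).$$

Integrate over $\beta\in[0,\infty)$. The left side becomes $\sum_{e:\,\xi_e>0}y_e\xi_e/(2d_e)$. Since $\Lambda_v(0)=n$ and $\Lambda_v\ge1$, the right side integrates to at most $\lambda n\ln n$. This proves the claim.

**From the claim to the weights.** Flow conservation, together with $[s]=1$ and $[s']=0$, gives

$$\Phi=\sum_{e=(u,v)}y_e\big([u]-[v]\big).$$

Here $[u]-[v]=\xi_e-[\bar uv]$. This is nonpositive if $\xi_e=0$. Otherwise it equals $(\xi_e^2-[\bar uv]^2)/d_e\le\xi_e^2/d_e$. By the claim, every point of $\mathcal Q$ therefore satisfies

$$\max_{e:\,y_e>0}\xi_e\ge\frac{\Phi}{2\lambda\, n\ln n}.$$

Let $\omega$ be the minimum of the left side over $\mathcal Q$. Linear programming duality provides, in polynomial time, a probability vector $p$ on the support of $y$ with $p\cdot\xi\ge\omega$ throughout $\mathcal Q$. Put $a=p/\omega$. Then $\|a\|_1\le2\lambda n\ln n/\Phi$. A light set $U$ gives a point of $\mathcal Q$ with $\xi=\chi_{\delta(U)}$, so $a(\delta(U))\ge1$. $\square$

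## 3. Proof of Lemma 3

This is the decoding argument of Parvaresh & Vardy (2005), with our parameters. In characteristic two, irreducible polynomials and roots of univariate polynomials can be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970).

Fix an irreducible $P\in\mathbb F_q[X]$ of degree $\nu$. Let $p_z$ be the polynomial of degree less than $\nu$ with coefficient vector $z$. For $0\le i<\sigma$, let $p_{z,i}=p_z^{h^i}\bmod P$. Define

$$C(z)=\big\{(u,p_{z,0}(u),\dots,p_{z,\sigma-1}(u)):u\in\mathbb F_q\big\}.$$

Given $Y$, consider polynomials $G(X,X_0,\dots,X_{\sigma-1})$ of degree less than $q/4$ in $X$ and less than $h$ in each $X_i$. They have $qh^\sigma/4>|Y|$ coefficients, so linear algebra finds a nonzero $G$ that vanishes on $Y$. Since $P$ has no root in $\mathbb F_q$, we may divide out powers of $P(X)$ and assume that $P$ does not divide $G$.

Suppose that $|C(z)\cap Y|\ge q/2$. The polynomial $G(X,p_{z,0},\dots,p_{z,\sigma-1})$ then has at least $q/2$ roots. Its degree is less than $q/4+\sigma\nu h\le q/2$, so it is zero. Hence $p_z$, viewed in the field $\mathbb F_q[X]/(P)$, is a root of

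$$G^*(\zeta)=G\big(X,\zeta,\zeta^h,\dots,\zeta^{h^{\sigma-1}}\big)\bmod P.$$

Distinct monomials in the $X_i$ become distinct powers of $\zeta$. Thus $G^*$ is nonzero, and its degree is less than $h^\sigma$. We compute its roots, and keep those that equal $p_z$ for some $z\in\{0,1\}^\nu$ with $|C(z)\cap Y|\ge q/2$. For fixed $\sigma$, every step takes time polynomial in $\nu$. $\square$
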